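# HOW MUCH OF THE PRINCIPAL VARIANCE CAN ARCHETYPES EXPLAIN?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mørup and Hansen place archetypal analysis (AA) between K-means and principal component analysis (PCA) by the amount of variation it accounts for. We ask how close to PCA it can be guaranteed to come. For $N$ points in unrestricted dimension, we compare the variance explained by the globally optimal $K$ archetypes with that explained by $K-1$ principal components.

For $2\le K\le(\ln\ln N)^2$ the worst-case ratio has order $(\ln\ln N)^{-2}$, while K-means can fall to $O(1/\ln N)$. For $(\ln\ln N)^3\le K\le N^{1/3}$ it has order $(\ln K)/K$. If $K\to\infty$, $N\ge K^3$ and $\ln N=K^{o(1)}$, it equals $(4+o(1))(\ln K)/K$, which is only twice the K-means value. If the principal components explain at least a fixed fraction of the total variance, the worst case over all $N$ has order $K^{-1/2}$. This order is attained by data that PCA reconstructs exactly.

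## 1. INTRODUCTION

Many unsupervised methods approximate a data matrix $X\in\mathbb R^{M\times N}$ by a product

$$X\approx AS \tag{1.1}$$

and differ in their constraints. PCA may use any affine subspace of a given dimension. K-means replaces each observation by one of $K$ averages of the data. Its features are easier to read, but it explains less variance.

Archetypal analysis, introduced by Cutler and Breiman [1], keeps the features inside the convex hull of the data and lets each observation mix them. Mørup and Hansen [2] argue that this joins the interpretability of clustering to the flexibility of matrix factorization. Their Table 1 orders the models by their constraints, and they conclude that AA explains more variation than K-means and less than PCA. This ordering leaves open whether AA must stay near PCA, or whether it can be almost as rigid as K-means.

AA has since been widely studied [3]. PCA is known to relax K-means [4], and the comparison between AA and K-means underlies the coresets of [5]. The closest quantitative studies we know are by Bauckhage [6], who bounds the AA error using the number of vertices of the convex hull, and by Han et al. [7], who bound the loss caused by running AA on truncated principal components. Neither guarantees that AA retains a given share of the PCA variance. In the other direction, the usual estimate for the mean width of a polytope shows that this share is $O(\sqrt{(\ln K)/K})$ for the uniform distribution on a sphere in $\mathbb R^{K-1}$.

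We prove the following worst-case properties of the least squares AA optimum.

- Securing a fixed, sufficiently small share of the variance of the first principal component takes $\Theta((\ln\ln N)^2)$ archetypes.
- When $K\to\infty$, $N\ge K^3$ and $\ln N=K^{o(1)}$, soft assignment improves the guarantee of K-means by a factor of $2+o(1)$.
- On data of affine dimension at most $K-1$, AA always explains a fraction $\Omega(K^{-1/2})$ of the variance, and this order cannot be improved.

Section 2 proves the guarantees. Section 3 constructs three data sets that match them.

## 2. ARCHETYPAL ANALYSIS AND THE EXPLAINED VARIANCE

Throughout, $K\ge2$, $N\ge16$, and

$$d=K-1,\qquad \ell=\ln\ln N\ge1.$$

The symbols $\lesssim,\gtrsim,\asymp$ hide positive absolute constants. Vectors carry the Euclidean norm $|\cdot|$, and matrices carry the Frobenius norm $\|\cdot\|$. A vector is *stochastic* if it is non-negative and sums to one.

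Suppose the columns $x_n$ of $X$ are not all equal, and append zero features if necessary so that $M\ge d$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the squared singular values of the centered data, with sum $\tau$. Define

$$V_{\rm PCA}=\sum_{i\le d}\lambda_i,\qquad V_{\rm AA}=\tau-\min_{C,S}\|X-XCS\|^2,$$

where $C\in\mathbb R^{N\times K}$ and $S\in\mathbb R^{K\times N}$ have stochastic columns. Let $V_{\rm KM}$ be $\tau$ minus the optimal K-means error. Since $K$ archetypes span an affine space of dimension at most $d$, we have $V_{\rm KM}\le V_{\rm AA}\le V_{\rm PCA}$. We study

$$\rho(K,N)=\inf_{M,X}V_{\rm AA}/V_{\rm PCA}.$$

| Regime | AA | K-means |
|---|---|---|
| $K\le\ell^2$ | $\Theta(\ell^{-2})$ | $O(1/\ln N)$ |
| $K\to\infty$, $N\ge K^3$, $\ln N=K^{o(1)}$ | $(4+o(1))\frac{\ln K}{K}$ | $(2+o(1))\frac{\ln K}{K}$ |
| $V_{\rm PCA}\ge p\tau$, fixed $p\in(0,1]$, all $N$ | $\Theta_p(K^{-1/2})$ | $0$ |

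**Table 1.** Infimum of the explained variance relative to PCA. The K-means column is a yardstick obtained by standard arguments, and we claim no novelty for it.

The *gain* of reconstructing $x$ by $y$ is $g(x,y)=2\langle x,y\rangle-|y|^2$. It is concave in $y$. Since $\tau\le\|X\|^2$, every data matrix satisfies

$$V_{\rm AA}\le\max_{C,S}\big(2\langle X,XCS\rangle-\|XCS\|^2\big). \tag{2.1}$$

All three models are translation invariant, so **in the rest of this section $X$ is centered**. The origin is then an admissible archetype. Hence, whenever $a_1,\dots,a_d\in\operatorname{conv}X$ and $y_n\in\operatorname{conv}\{0,a_1,\dots,a_d\}$,

$$V_{\rm AA}\ge\sum_n g(x_n,y_n). \tag{2.2}$$

### 2.1. Sharing archetypes across scales

Variance may be spread over about $\ln N$ scales of magnitude, and K-means may need a center at each one. An archetype can serve smaller scales by being mixed with the origin. We exploit this by dyadic chaining, in the manner of the Rademacher–Menshov inequality [8].

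**Lemma 1.** *Let $u$ be a unit vector, and let $J$ be a set of indices with $w_n=\langle x_n,u\rangle>0$. Put $\Omega=\sum_{n\in J}w_n^2$. For every $k\ge1$ there are $a_1,\dots,a_k\in\operatorname{conv}X$ and $y_n\in\operatorname{conv}\{0,a_1,\dots,a_k\}$ such that*

$$\sum_{n\in J}g(x_n,y_n)\gtrsim\Omega\min\{1,k/\ell^2\}.$$

*Proof.* Assume $J$ is nonempty, and let $\gamma\ge0$ be the largest attainable sum. Order $J$ by nondecreasing $w_n$, and cut $[0,\Omega)$ into consecutive half-open pieces of lengths $w_n^2$. On piece $n$, put $w(t)=w_n$ and $v(t)=x_n/w_n$. Thus $\langle v(t),u\rangle=1$.

Suppose a step function $z$ satisfies $w(t)z(t)\in\operatorname{conv}\{0,a_1,\dots,a_k\}$ for all $t$. Let $y_n$ be the average of $wz$ on piece $n$. Concavity gives

$$\gamma\ge\int g(v(t),z(t))\,dt. \tag{2.3}$$

Halve $[0,\Omega)$ repeatedly to depth $H=\lceil\log_2(4+2\log_2N)\rceil$. Call a leaf *bad* if it lies in the first quarter, or if $w$ varies on it by a factor greater than two. For $t\ge\Omega/4$ we have $\Omega/(4N)\le w(t)^2\le\Omega$. So at most $\log_2(2\sqrt N)\le2^H/4$ leaves outside the first quarter are bad, and at least half of all leaves are good.

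Let $\tilde v$ equal $v$ on good leaves and zero on bad ones. For a dyadic interval $I$, set

$$\bar v_I=\frac1{|I|}\int_I\tilde v,\qquad b_I=|I|^{1/2}\bar v_I,\qquad a_I=\frac{\int_I\tilde v}{\int_I1/w}.$$

The point $a_I$ is a convex combination of observations and the origin, so it is an admissible archetype. Moreover, $w(t)\bar v_I$ is a non-negative multiple of $a_I$. The multiplier is at most one if $t$ lies to the left of $I$, and at most two if $I$ is a good leaf containing $t$. This gives two ways to spend one archetype on $I$.

1. If $I$ has left and right halves $I^-,I^+$, take $z=\eta\bar v_{I^+}$ on the good part of $I^-$ and zero on the rest of $I$, where $0\le\eta\le1$. The contribution to (2.3) is at least $2\eta\langle b_{I^-},b_{I^+}\rangle-\eta^2|b_{I^+}|^2$.
2. If $I$ is a leaf, take $z=\bar v_I/2$ on $I$. The contribution is $\frac34|b_I|^2$.

Let $\delta_h^2$ be the average of $|b_I|^2$ at depth $h$, and put $k_h=\min\{k,2^h\}$. Since $b_I=(b_{I^-}+b_{I^+})/\sqrt2$, the average of $\langle b_{I^-},b_{I^+}\rangle$ at depth $h<H$ is $\delta_h^2-\delta_{h+1}^2$. Using the first construction on the best $k_h$ intervals gives

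$$\gamma/k_h\ge2\eta(\delta_h^2-\delta_{h+1}^2)-2\eta^2\delta_{h+1}^2.$$

If $\delta_h>\delta_{h+1}$, choose $\eta=(\delta_h-\delta_{h+1})/(\delta_h+\delta_{h+1})$. The right side is then at least $\frac32(\delta_h-\delta_{h+1})^2$. Thus in all cases $\delta_h-\delta_{h+1}\le\sqrt{\gamma/k_h}$.

The second construction similarly gives $\delta_H\le2\sqrt{\gamma/k_H}$. Finally, $\delta_0\ge\langle b_{[0,\Omega)},u\rangle\ge\sqrt\Omega/2$. Summing over the depths,

$$\frac{\sqrt\Omega}{2}\le2\sqrt\gamma\sum_{h=0}^H\big(2^{-h/2}+k^{-1/2}\big)\le2\sqrt\gamma\Big(4+\frac{H+1}{\sqrt k}\Big).$$

The lemma follows because $H+1\lesssim\ell$. □

**Theorem 1.** *Every data set satisfies*

$$V_{\rm AA}\gtrsim\lambda_1\min\{1,K/\ell^2\}\qquad\text{and}\qquad V_{\rm AA}\gtrsim\frac{\ln(1+K/\ell^2)}{K}\,V_{\rm PCA}.$$

*Proof.* Choose the sign of the first principal direction $u$ so that $\sum_n\langle x_n,u\rangle_+^2\ge\lambda_1/2$. Lemma 1 with $k=d$ gives the first bound, with all remaining observations reconstructed by zero.

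For the second, let $u_1,\dots,u_d$ be a uniformly random orthonormal basis of the leading principal subspace. For independent standard normals $\zeta_j$, put $\mu_r=\mathbb E\max_{j\le r}(\zeta_j)_+^2$. It is standard that $\mu_r\sim2\ln r$, and hence $\mu_r\gtrsim\ln(1+r)$ for all $r\ge1$. The length and direction of a standard Gaussian vector are independent, so for $r\le d$,

$$\mathbb E\sum_n\max_{j\le r}\langle x_n,u_j\rangle_+^2=\frac{\mu_r}{d}V_{\rm PCA}. \tag{2.4}$$

Fix a basis attaining at least this value. Assign each observation with a positive maximum to a set $J_j$, where $j$ attains that maximum. Apply Lemma 1 to each pair $(u_j,J_j)$ with $k=\lfloor d/r\rfloor$. By (2.2),

$$V_{\rm AA}\gtrsim\frac{\ln(1+r)}d\min\{1,k/\ell^2\}\,V_{\rm PCA}.$$

If $d<\ell^2$, take $r=1$ and use $\ln(1+t)\le t$. Otherwise take $r=\lfloor d/\ell^2\rfloor$, for which $k\ge\ell^2/2$ and $1+K/\ell^2\le1+4r$. □

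### 2.2. The gain from soft assignment

An average of hard clusterings is an admissible AA reconstruction, provided there are enough archetypes to hold all their centers. We build the clusterings from orthogonal groups of directions.

**Theorem 2.** *If $K\to\infty$ and $\ln N=K^{o(1)}$, then, uniformly over the data,*

$$V_{\rm AA}\ge(4-o(1))\frac{\ln K}{K}V_{\rm PCA}.$$

*The same holds for $V_{\rm KM}$ with $2$ in place of $4$.*

*Proof.* Set

$$\varepsilon=\frac1{\ln K},\quad m=\lceil\ln K\rceil,\quad L=1+\Big\lceil\log_{1+\varepsilon}\sqrt{N/\varepsilon}\Big\rceil,\quad r=\Big\lfloor\frac d{mL}\Big\rfloor.$$

Then $r=K^{1-o(1)}$. Take $m$ disjoint groups of $r$ vectors from the random basis above. Fix the basis so that the sum in (2.4), averaged over the groups, is at least its expectation. Let $\Pi_i$ project onto the span of group $i$.

For each group $i$, form the sets $J_j$ as before. On $J_j$ put $w_n=\langle x_n,u_j\rangle$ and $\Omega_j=\sum_{n\in J_j}w_n^2$. Discard the indices with $w_n^2<\varepsilon\Omega_j/N$, which loses at most $\varepsilon\Omega_j$. Split the rest of $J_j$ into at most $L$ clusters, on each of which $w_n$ varies by a factor of at most $1+\varepsilon$.

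Let $Y_i$ reconstruct each clustered observation by its cluster mean, and all others by zero. Then

$$\langle X,Y_i\rangle=\|Y_i\|^2,\qquad \|\Pi_iY_i\|^2\ge\frac{1-\varepsilon}{(1+\varepsilon)^2}\sum_{j\text{ in group }i}\Omega_j.$$

Consequently,

$$B:=\frac1m\sum_i\|\Pi_iY_i\|^2\ge(2-o(1))\frac{\ln K}{K}V_{\rm PCA}.$$

Each $Y_i$ has at most $K$ distinct columns and total gain $\|Y_i\|^2$, so $V_{\rm KM}\ge B$.

The average $\bar Y=\frac1m\sum_iY_i$ uses the origin and at most $mrL\le d$ cluster means. Therefore

$$V_{\rm AA}\ge2\langle X,\bar Y\rangle-\|\bar Y\|^2=\frac1m\sum_i\|Y_i\|^2+\frac1m\sum_i\|Y_i-\bar Y\|^2.$$

In particular, $\sum_i\|\Pi_i\bar Y\|^2\le\|\bar Y\|^2\le V_{\rm AA}$. Apply $\Pi_i$ to the $i$th term of each sum in the display. The triangle inequality then gives

$$V_{\rm AA}\ge B+\Big(\sqrt B-\sqrt{V_{\rm AA}/m}\Big)_+^2.$$

Either $V_{\rm AA}\ge2B$, or the right side is at least $B+B(1-\sqrt{2/m})^2$. Both cases give the claim. □

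### 2.3. Data that PCA explains well

We next prove a guarantee that does not depend on $N$. The mixing weights come from a quadratically regularized transport problem, as in [9]. We bound its value using Welch's argument [10] and the positivity of odd moments, which is familiar from spherical codes [11]. The archetypes are then sampled, following Maurey's method [12].

**Theorem 3.** *If $V_{\rm PCA}\ge p\tau$ with $0<p\le1$, then $V_{\rm AA}\gtrsim p^3\tau/\sqrt K$.*

*Proof.* Discard zero observations and number the rest by nondecreasing norm. Put $u_n=x_n/|x_n|$ and $\xi(n,n')=\langle u_n,u_{n'}\rangle$. Random indices below are independent, with probabilities $|x_n|^2/\tau$.

Choose $\phi\ge0$ minimizing the coercive, differentiable function

$$4\,\mathbb E\phi_n+d\,\mathbb E\big(\xi(n,n')-\phi_n-\phi_{n'}\big)_+^2,$$

and put $\kappa(n,n')=(\xi(n,n')-\phi_n-\phi_{n'})_+\in[0,1]$. The optimality conditions say that $d\,\mathbb E_{n'}\kappa(n,n')\le1$, with equality when $\phi_n>0$. Hence

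$$\Phi:=d\,\mathbb E[\xi\kappa]=d\,\mathbb E\kappa^2+2\,\mathbb E\phi. \tag{2.5}$$

We have $\Phi>0$ because $\xi(n,n)=1$.

*Step 1: $\Phi\ge p^3/(64\sqrt d)$.* Let $\Gamma=\{n:\phi_n\le\Phi/p\}$. By Markov's inequality, its complement has probability at most $p/2$. Write $\mathbb E_\Gamma$ for expectation with the indicator of $\Gamma\times\Gamma$ inserted. For each integer $j\ge1$,

$$\mathbb E_\Gamma\xi^j=\big\|\mathbb E[1_\Gamma(n)u_n^{\otimes j}]\big\|^2\ge0.$$

Thus $\mathbb E_\Gamma|\xi|^j\le2\mathbb E_\Gamma\xi_+^j$ for odd $j$. The compression of $\mathbb E[1_\Gamma(n)u_nu_n^\top]$ to the leading $d$-dimensional principal subspace has trace at least $p/2$. Therefore $\mathbb E_\Gamma\xi^2\ge p^2/(4d)$.

On $\Gamma\times\Gamma$ we have $\xi_+\le s+\kappa$, where $s=2\Phi/p$. Also $\mathbb E\kappa^3\le\mathbb E\kappa^2\le\Phi/d$. Cauchy–Schwarz and $(s+\kappa)^3\le4(s^3+\kappa^3)$ now give

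$$\frac{p^4}{16d^2}\le\mathbb E_\Gamma|\xi|\;\mathbb E_\Gamma|\xi|^3\le16\Big(s+\sqrt{\Phi/d}\Big)\Big(s^3+\Phi/d\Big).$$

If $\Phi<p^3/(64\sqrt d)$, the two factors in parentheses are at most $5p/(32\sqrt d)$ and $p^3/(60d^{3/2})$. The right side is then at most $p^4/(24d^2)$, a contradiction.

*Step 2: $V_{\rm AA}\ge\tau\Phi/72$.* Let $h(n,n')=\kappa(n,n')1_{n\le n'}$. Its row and column expectations are at most $1/d$. Since $\xi\kappa$ is symmetric and non-negative, $d\,\mathbb E[\xi h]\ge\Phi/2$.

Draw indices $n_1,\dots,n_d$ and define

$$z_n=\sum_jh(n,n_j)u_{n_j},\qquad \sigma_n=\sum_jh(n,n_j),\qquad y_n=\frac{|x_n|\,z_n}{12(1+\sigma_n)}.$$

Only indices with $|x_{n_j}|\ge|x_n|$ contribute, so $y_n\in\operatorname{conv}\{0,x_{n_1},\dots,x_{n_d}\}$. Conditional on $n$ and one $n_j$, the expectation of $1+\sigma_n$ is at most three. Jensen's inequality gives

$$\mathbb E\frac{\langle u_n,z_n\rangle}{1+\sigma_n}\ge\frac d3\,\mathbb E[\xi h]\ge\frac\Phi6.$$

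For the quadratic term, put $\tilde\kappa(n',n'')=d\,\mathbb E_n[h(n,n')h(n,n'')]$. Then

$$\mathbb E|z_n|^2\le d\,\mathbb Eh^2+d^2\,\mathbb E_n\big|\mathbb E_{n'}[h(n,n')u_{n'}]\big|^2\le\Phi+d\,\mathbb E[\xi\tilde\kappa].$$

The kernel $\tilde\kappa$ is symmetric and non-negative, with row expectations at most $1/d$. By Cauchy–Schwarz,

$$\tilde\kappa(n',n'')^2\le d\,\mathbb E_n[h(n,n')h(n,n'')^2],$$

so $\mathbb E\tilde\kappa^2\le\mathbb E\kappa^2$. Using $\xi(n',n'')\le\phi_{n'}+\phi_{n''}+\kappa(n',n'')$ and (2.5), we obtain

$$d\,\mathbb E[\xi\tilde\kappa]\le2\,\mathbb E\phi+d\,\mathbb E[\kappa\tilde\kappa]\le\Phi.$$

Thus $\mathbb E|z_n|^2\le2\Phi$. The expected total gain is at least $\tau(\Phi/36-2\Phi/144)=\tau\Phi/72$, and (2.2) completes the proof. □

## 3. RESULTS

We now construct data on which these guarantees are attained. The data need not be centered, since we use (2.1). Let $c_k$ be column $k$ of $C$ and $s^k$ be row $k$ of $S$. Feasibility implies

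$$\operatorname{tr}(CS)=\sum_k\langle c_k,s^k\rangle\le K. \tag{3.1}$$

**Multi-scale data:** The first construction spreads the variance over many scales and correlates the scales along a binary tree. It shows that the loss in the chaining argument is unavoidable.

**Theorem 4.** *If $N\ge K^2$, there is a data set with $V_{\rm AA}\le193K$ and $\lambda_{K-1}\gtrsim\ell^2$.*

*Proof.* Let $H=\lfloor\log_2\log_{16}N\rfloor$ and $L=2^H$. Index the coordinates of $\mathbb R^L$ by $0,\dots,L-1$. Let $P_h$ be the orthogonal projection that averages over dyadic intervals of length $2^h$, and set

$$G=\sum_{h=0}^H(h+1)P_h.$$

A *block* consists of $4^j$ copies of $2^{-j}G^{1/2}e_j$ for each level $j=0,\dots,L-1$. Place $K$ blocks in mutually orthogonal subspaces. They contain at most $K4^L\le N$ points, and we add zero points to reach $N$.

Each block contributes a copy of $G$ to $XX^\top$. The largest eigenvalue of $G$ is $(H+1)(H+2)/2\gtrsim\ell^2$. Centering subtracts a matrix of rank one, so interlacing gives $\lambda_{K-1}\gtrsim\ell^2$.

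We claim that, for all $c\ge0$ and $s\in[0,1]^N$,

$$\langle Xc,Xs\rangle\le12|c|_1+13|Xc|\,|s|. \tag{3.2}$$

By Cauchy–Schwarz it suffices to prove this for one block. Let $\alpha_j$ and $\beta_j$ be $2^{-j}$ times the sums of $c$ and $s$, respectively, over level $j$. Then

$$Xc=G^{1/2}\alpha,\qquad Xs=G^{1/2}\beta,\qquad \beta_j\le2^j,\qquad|\beta|\le|s|.$$

Assume $\beta\ne0$, and choose the integer $i$ with $2^i\le|\beta|<2^{i+1}$. Write $\alpha=\alpha'+\alpha''$ and $\beta=\beta'+\beta''$, where one prime denotes the coordinates $j\le i$ and two primes denote the others. Then

$$|\alpha''|_1\le|c|_1/|\beta|,\qquad|\beta'|_1\le2|\beta|.$$

The entries of $G$ lie in $[0,4]$, and its columns have norm at most $\sum_{h\ge0}(h+1)2^{-h/2}<12$. Hence

$$\langle\alpha'',G\beta\rangle\le12|c|_1,\qquad \langle\alpha',G\beta'\rangle\le\langle\alpha,G\beta'\rangle\le2|Xc|\,|\beta'|_1\le4|Xc|\,|\beta|.$$

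It remains to bound $\langle\alpha',G\beta''\rangle$, which vanishes unless $0\le i<L-1$. Let $f_h$ be the indicator of the dyadic interval of length $2^h$ containing $i$, scaled to unit norm. No other dyadic interval of that length meets both supports. Thus

$$\langle\alpha',G\beta''\rangle\le\sum_h(h+1)\langle\alpha,f_h\rangle\langle\beta,f_h\rangle. \tag{3.3}$$

The Gram matrix $\langle f_h,f_{h'}\rangle=2^{-|h-h'|/2}$ has row sums below six, so $\sum_h\langle z,f_h\rangle^2\le6|z|^2$ for every $z$. Apply this to $z=P_t\alpha$. Since $P_tf_h=f_h$ for $t\le h$,

$$6|Xc|^2=6\sum_t(t+1)|P_t\alpha|^2\ge\sum_{t\le h}(t+1)\langle\alpha,f_h\rangle^2\ge\frac12\sum_h(h+1)^2\langle\alpha,f_h\rangle^2.$$

By Cauchy–Schwarz, (3.3) is at most $\sqrt{72}\,|Xc|\,|\beta|\le9|Xc|\,|\beta|$. This proves (3.2).

All inner products between observations are non-negative. With $t_k=|Xc_k|\,|s^k|$, it follows that $\|XCS\|^2\ge\sum_kt_k^2$. By (3.2), the expression in (2.1) is at most

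$$\sum_k(24+26t_k-t_k^2)\le193K.\qquad\square$$

For comparison, replace $G$ by the all-ones matrix. This is the familiar profile that separates singular values from discrepancy [13]. The $n$th largest point in a block has norm at most $\sqrt{4/(3n)}$, so the sum of any $m$ observations has squared norm at most $16m/3$. Hence $V_{\rm KM}\le16K/3$, while $\lambda_{K-1}\ge L\gtrsim\ln N$. With a single block the data are collinear, $\tau\ge L-16/3$, and $V_{\rm KM}/\tau\to0$ as $N\to\infty$ for fixed $K$. This gives the first and last K-means entries of Table 1.

**Gaussian data with noise:** The second construction adds a separate noise direction to each observation. An archetype must then average many observations, which keeps it from being very extreme.

**Theorem 5.** *As $K\to\infty$, uniformly for $N\ge K^3$, there are data sets with*

$$\frac{V_{\rm AA}}{V_{\rm PCA}}\le(4+o(1))\frac{\ln K}{K},\qquad \frac{V_{\rm KM}}{V_{\rm PCA}}\le(2+o(1))\frac{\ln K}{K}.$$

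*Proof.* Let $Z\in\mathbb R^{d\times N}$ have independent standard normal entries, and set

$$X=\begin{pmatrix}Z\\ \sqrt{N/K}\,I_N\end{pmatrix}.$$

The centered sum of squares of the first $d$ features has distribution $\chi^2_{d(N-1)}$. Thus $V_{\rm PCA}\ge(1-o(1))KN$ with probability tending to one.

For stochastic $c$, put $R(c)=N|c|^2\in[1,N]$. We first show that, with probability at least $0.9$, every such $c$ satisfies

$$|Zc|\le\sqrt{2\ln R(c)}+3+\frac7K\sqrt{R(c)}. \tag{3.4}$$

We use two standard facts [14]. Let $T\subset\mathbb R^N$ lie in the ball of radius $r$ about zero, and let $\zeta$ be a standard Gaussian vector. The Chevet–Gordon inequality states that

$$\mathbb E\sup_{c\in T}|Zc|\le\mathbb E\sup_{c\in T}\langle\zeta,c\rangle+r\sqrt d.$$

Gaussian concentration states that $\sup_T|Zc|$ exceeds its mean by $t$ with probability at most $\exp(-t^2/(2r^2))$.

For $i=0,\dots,\lceil\ln N\rceil$, let $T_i$ be the set of stochastic vectors with $R(c)\le e^i$. It lies in the ball of radius $r_i=\sqrt{e^i/N}$. For $t>0$, two applications of Jensen's inequality give

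$$t\langle\zeta,c\rangle-\ln\Big(\frac1N\sum_ne^{t\zeta_n}\Big)\le\sum_nc_n\ln(Nc_n)\le\ln R(c).$$

Hence $\mathbb E\sup_{T_i}\langle\zeta,c\rangle\le\inf_{t>0}(i/t+t/2)=\sqrt{2i}$. The inequalities

$$\sup_{T_i}|Zc|\le\sqrt{2i}+1+(\sqrt d+3)r_i$$

therefore all hold, except with probability at most $e^{-9/2}\sum_i\exp(-1/(2r_i^2))<0.1$. Taking $i=\lceil\ln R(c)\rceil$ and using $d/N\le K^{-2}$ proves (3.4).

Fix $Z$ satisfying both (3.4) and the bound on $V_{\rm PCA}$. Let $K\ge7$ and $\varepsilon=(\ln K)^{-1/2}$. For stochastic $c,\sigma$, put $Q=R(c)R(\sigma)$. Multiply the two bounds (3.4), and use $\sqrt{2\ln R}+3\le4\sqrt R$ in the terms containing $1/K$. The arithmetic–geometric mean inequality gives

$$2|Zc|\,|Z\sigma|\le2(1+\varepsilon)\ln Q+\frac{36}{\varepsilon}+\frac{126\sqrt Q}{K}. \tag{3.5}$$

Now take feasible $C,S$. Omitting zero rows, write $s^k=N\pi_k\sigma_k$, where $\sigma_k$ is stochastic and $\sum_k\pi_k=1$. Put

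$$t_k=|c_k|\,|s^k|=\pi_k\sqrt{R(c_k)R(\sigma_k)}.$$

Non-negativity gives $\|CS\|^2\ge\sum_kt_k^2$. Drop the term $-\|ZCS\|^2$ from (2.1), and apply (3.1) and (3.5). The total gain divided by $N$ is at most

$$2+\frac{36}{\varepsilon}+\sum_k\Big(4(1+\varepsilon)\pi_k\ln\frac{t_k}{\pi_k}+\frac{126t_k-t_k^2}{K}\Big).$$

We have $\pi\ln(t/\pi)\le\pi\ln K+t/K$ and $134t-t^2\le67^2$. Therefore

$$V_{\rm AA}/N\le4(1+\varepsilon)\ln K+O(1/\varepsilon)=(4+o(1))\ln K.$$

For K-means, $c_k=\sigma_k$ is uniform on a cluster and $R(\sigma_k)=1/\pi_k$. By (3.5), the total gain divided by $N$ is at most

$$1+\sum_k\pi_k|Z\sigma_k|^2\le2(1+\varepsilon)\sum_k\pi_k\ln\frac1{\pi_k}+O(1/\varepsilon)\le(2+o(1))\ln K.\qquad\square$$

**Exactly low-rank data:** The last construction has no noise. It uses the classical mutually unbiased bases [15], and removes the logarithm from the sphere example in the introduction.

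**Theorem 6.** *For every $K\ge7$ there is a data set with $V_{\rm PCA}=\tau$ and $V_{\rm AA}\lesssim\tau/\sqrt K$.*

*Proof.* By Bertrand's postulate, choose an odd prime $q$ with $d/4<q\le d/2$. Let $\omega$ be a primitive $q$th root of unity. Take the $N=2q^2$ unit vectors

$$\pm q^{-1/2}\big(\omega^{at^2+bt}\big)_{t\in\mathbb F_q},\qquad a,b\in\mathbb F_q,$$

in $\mathbb C^q=\mathbb R^{2q}$. They are centered, and $V_{\rm PCA}=\tau=N$.

Quadratic Gauss sums have modulus $\sqrt q$, and nontrivial linear character sums vanish. So distinct observations have real inner product at most $q^{-1/2}$. Since $CS$ has stochastic columns, (2.1) and (3.1) give

$$V_{\rm AA}\le2\max_{C,S}\langle X,XCS\rangle\le\frac{2N}{\sqrt q}+2K\lesssim\frac{\tau}{\sqrt K}.\qquad\square$$

After translation into the positive orthant, these data also have an exact non-negative matrix factorization with $2q<K$ components. The AA error is unchanged by this translation.

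Combining the constructions with Section 2 gives the main result.

**Theorem 7.** *Let $K\ge2$, $N\ge16$ and $\ell=\ln\ln N$, with the dimension unrestricted.*

1. *The infimum of $V_{\rm AA}/\lambda_1$ over data sets of $N$ points has order $\min\{1,K/\ell^2\}$.*
2. *If $K\le\ell^2$, then $\rho(K,N)\asymp\ell^{-2}$.*
3. *If $\ell^3\le K\le N^{1/3}$, then $\rho(K,N)\asymp(\ln K)/K$.*
4. *If $K\to\infty$, $N\ge K^3$ and $\ln N=K^{o(1)}$, then $\rho(K,N)=(4+o(1))(\ln K)/K$.*
5. *For fixed $p\in(0,1]$, the infimum of $V_{\rm AA}/V_{\rm PCA}$ over data sets of all sizes with $V_{\rm PCA}\ge p\tau$ is $\Theta_p(K^{-1/2})$.*

*Proof.* For $K\le\ell^2$ we have $K^2\le N$, so parts 1 and 2 follow from Theorems 1 and 4. For larger $K$, collinear data give the upper bound in part 1. Part 3 follows from Theorems 1 and 5, since $K/\ell^2\ge K^{1/3}$. Part 4 follows from Theorems 2 and 5, and part 5 from Theorems 3 and 6. Bounded values of $K$ in the upper bounds of parts 3 and 5 are covered by $V_{\rm AA}\le V_{\rm PCA}$. □

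## 4. DISCUSSION

We have measured how far the ordering of models in [2] can be strengthened. AA has a large advantage over K-means when the variance is spread over many scales: for fixed $K$, it replaces a logarithmic loss in $N$ by the square of a double logarithm. With many components and noisy data, its worst-case guarantee is only twice that of K-means. Even on exactly low-rank data, the convexity constraints can cost a factor of order $\sqrt K$.

These limits concern the global optimum, so no initialization or solver can remove them. The guarantees do not depend on the number of features, and therefore also hold for kernel-AA relative to kernel-PCA. They are worst-case statements about explained variance and do not predict performance on a particular data set.

Some cases remain open. In the window $\ell^2<K<\ell^3$, our bounds on $\rho$ may differ by a factor of $O(\ln K)$. We have not determined $\rho$ in general for $K>N^{1/3}$, nor the best dependence on $p$ in Theorem 3.
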